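# Blossom Belief Propagation on the Random Complete Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Max-product Belief Propagation (BP) finds a minimum weight perfect matching when the bipartite Linear Programming (LP) relaxation is tight. Otherwise, the Blossom-BP algorithm of Ahn, Park, Chertkov and Shin finds it in $O(n^2)$ BP runs. We analyze both methods on the complete graph with independent exponential or uniform weights. The relaxation is tight with probability $n^{-1/4}$, up to polylogarithmic factors. Its solution typically has $n^{1/2+o(1)}$ fractional edges, which form $(\frac14+o(1))\log n$ odd cycles. Nevertheless, with a simple rule for choosing blossoms, Blossom-BP finds the exact optimum in polylogarithmically many runs with high probability. In particular, polylogarithmically many of Edmonds' inequalities make the relaxation tight.

## 1 Introduction

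Matching is a basic test case for Belief Propagation (BP) on graphical models with loops. Max-product BP converges to the minimum weight perfect matching if the LP relaxation has a unique solution and that solution is integral [3, 14]. Ahn, Park, Chertkov and Shin [1] removed this hypothesis by alternating BP runs with contractions and expansions of Edmonds' blossoms [7]. Their algorithm makes $O(n^2)$ runs. The cutting-plane algorithm of Chandrasekaran, Végh and Vempala [5] makes $O(n\log n)$ rounds, with more complicated LPs. In practice far fewer rounds are needed, as has been observed since the work of Grötschel and Holland [8].

This leaves two questions about typical instances. How often does one BP run suffice? How many are needed when it does not?

The standard model for such questions is the complete graph with independent random weights, whose optimal *value* is well understood. Mézard and Parisi predicted its limit and its finite-size correction [11, 12]. Aldous [2] proved the bipartite limit, and Wästlund treated the complete graph and its relaxations [16, 17]. Salez and Shah [15] analyzed BP in the bipartite case, where blossoms do not occur. Odd cycles have been studied by heuristic and numerical methods [9, 10], which suggest that their lengths are cut off at order $\sqrt n$. To our knowledge, neither the order of the probability of tightness nor a sublinear bound on the number of blossoms has been proved.

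**Contribution.** We answer both questions up to polylogarithmic factors. The relaxation is tight with probability about $n^{-1/4}$, and polylogarithmically many runs of Blossom-BP suffice. We also prove the $\sqrt n$ cutoff and find the asymptotic number of odd cycles.

The proofs expose an optimal dual solution one alternating path at a time. The density of what has been exposed depends on its vertices and their dual values, but hardly on how the vertices are joined. Paths can therefore be cut, prolonged, or closed into odd cycles at a controlled price.

The use of memorylessness at an optimal LP basis goes back to Dyer, Frieze and McDiarmid [6]. The order of exposure resembles Wilson's algorithm [18]. Our final step uses the isolation argument of [13, 4], applied to two weights at once.

**Organization.** Section 2 gives background and Section 3 states the results. Section 4 develops the exposure process. Sections 5 and 6 prove the two theorems.

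## 2 Preliminaries

### 2.1 Minimum weight perfect matching with random weights

Let $n=|V|$ be even. The edges of the complete graph on $V$ have independent exponential weights $w_e$ of mean $n$. Logarithms are natural, *polylog* means $(\log n)^{O(1)}$, and *whp* means with probability $1-o(1)$. Let $\mathrm{OPT}$ be the minimum weight of a perfect matching. The bipartite relaxation is

$$\text{minimize } w\cdot x\quad\text{subject to}\quad x(\delta(v))=1\ \ (v\in V),\qquad x\ge0. \tag{1}$$

Almost surely it has a unique solution $x^0$, whose value we call $\mathrm{LP}$. As at every vertex of (1), the support of $x^0$ consists of disjoint edges of value $1$ and odd cycles $C_1,\dots,C_r$ of value $\frac12$. The number $r$ is even. The vertices of these cycles form the *core*, of size $N$. The relaxation is *tight* if $N=0$.

An optimal dual $y$ satisfies $y_u+y_v\le w_{uv}$, with equality on the support of $x^0$. Its values on the core are unique. Call $v$ *positive* if $y_v\ge0$ and *negative* otherwise. An edge is positive if both its ends are. The following lemma is proved in the appendix.

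**Lemma 1.** *Put $\Lambda=\log^3n$. There is a constant $C_0$ such that, with probability $1-O(n^{-5})$, every optimal dual satisfies*

$$\max_v|y_v|\le\Lambda,\qquad \sum_v\max(y_v,1)\le C_0\,n\log\log n. \tag{2}$$

### 2.2 The contracted LP

We recall the setting of [1]. A laminar family $\mathcal L$ of odd sets, called *blossoms*, is maintained. The *nodes* are the maximal blossoms and the vertices outside them, and parallel edges between nodes are kept. Every vertex or blossom that is not a node has a frozen dual value. Subtracting from $w_e$ the frozen values of all sets that $e$ leaves gives $w_e^\dagger$. The contracted LP is

$$\text{minimize } w^\dagger\cdot x\quad\text{subject to}\quad x\ge0,\quad
\begin{cases}x(\delta(v))=1&\text{at vertex nodes},\\ x(\delta(v))\ge1&\text{at blossom nodes}.\end{cases} \tag{3}$$

*Contracting* an odd cycle of nodes adds their union to $\mathcal L$. Their values are frozen at the unique solution of $\pi_u+\pi_v=w^\dagger_{uv}$ along the cycle. *Expanding* a blossom node undoes its contraction.

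Frozen values depend only on weights inside blossoms, and there are finitely many possible families of nested cycles. Hence, almost surely, every bounded LP of the form (3) has a unique solution. By [1, Section 3.2], this solution is computed by one run of max-product BP, after each edge is duplicated and ties are broken by a small perturbation. We count these runs, not the message updates within them.

## 3 Main results

**Theorem 2.** *There is a constant $C$ such that, for large even $n$,*

$$n^{-1/4}(\log n)^{-C}\le \Pr[\text{LP (1) is tight}]\le n^{-1/4}(\log n)^{C}.$$

*Moreover, whp $\sqrt n(\log n)^{-C}\le N\le\sqrt n(\log n)^{C}$ and $r=(\frac14+o(1))\log n$.*

We analyze the following version of Blossom-BP. It differs from [1] in contracting all the initial cycles at once, and in specifying which cycle to contract later.

---

**Blossom-BP**

**A. Initialization.** Solve (1) and contract $C_1,\dots,C_r$.

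**B. Iteration.** Solve (3), obtaining $x$.

- (a) If some blossom node has $x(\delta(v))>1$, expand one such node and repeat B.
- (b) Otherwise, if $x$ has an odd cycle of value $\frac12$, contract one and repeat B. Prefer a cycle that was absent from the previous solution.
- (c) Otherwise go to C.

**C. Output.** Extend $x$ through the blossoms to a perfect matching of $V$.

---

**Theorem 3.** *Blossom-BP almost surely outputs the minimum weight perfect matching. Whp it makes polylog many runs, and $|\mathcal L|$ is at most polylog throughout. Adding the inequalities $x(\delta(B))\ge1$ for the final blossoms $B\in\mathcal L$ makes (1) tight.*

**Corollary 4.** *Both theorems hold for independent nonnegative weights with a fixed density $f$ satisfying $f(0)>0$ and $f(w)=f(0)+O(w)$ near zero.*

The corollary is proved in the appendix. It covers uniform weights, and hence the unweighted complete graph with the random corrections used in [1].

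## 4 An auxiliary exposure process

### 4.1 Seeds and branches

A *seed* consists of a set $U\subseteq V$, a graph $H$ on $U$, and numbers $p_v\ge y_v$ for $v\in U$, together with the history of its construction. The initial seed is the core with its cycles and with $p=y$. Each cycle is oriented by a fair coin.

An *extension* of $(U,p)$ is a perfect matching $M$ of $V\setminus U$ together with values $p_v=y_v$ outside $U$, such that

$$w_{uv}\ge p_u+p_v\quad\text{for all }\{u,v\}\not\subseteq U,\qquad\text{with equality on }M.$$

Let $Q(U,p)$ be the probability that an extension exists. The matching $M$ has minimum weight on $V\setminus U$, so it is almost surely unique. When $U\ne V$ we use two operations.

- **Growing from a root** $a\notin U$: minimize $y_a$ over all extensions.
- **Growing from a set** $\emptyset\ne S\subseteq U$: find the largest $t\ge0$ for which $(U,p+t\mathbf 1_S)$ has an extension, and replace $p$ by $p+t\mathbf 1_S$.

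Both optima are finite because the graph is complete and $n\ge4$.

A *branch* of length $\ell\ge1$ is a sequence of distinct vertices $v_1,\dots,v_{2\ell}\notin U$, followed by a *target*

$$v_{2\ell+1}\in U\cup\{v_2,v_4,\dots,v_{2\ell-2}\}.$$

For a root we require $v_1=a$. For a set, the sequence is preceded by a vertex $v_0\in S$. The edges of the branch join consecutive vertices. It is *tight* in an extension if all its edges satisfy equality and $v_{2i-1}v_{2i}\in M$ for every $i$.

For $U'\supseteq U$, values $p'$ on $U'$, and a set $F$ of edges inside $U'$ but not inside $U$, define

$$W(F,p')=n^{-|F|}\;\mathbf 1[p'_u+p'_v>0\text{ on }F]\;\exp\Big(-\frac1n\sum_{\substack{\{u,v\}\subseteq U'\\ \{u,v\}\not\subseteq U}}(p'_u+p'_v)_+\Big)\;Q(U',p'). \tag{4}$$

Only the first two factors depend on $F$.

**Lemma 5.** *Almost surely each operation determines a tight branch, unique as an edge set, and the values $y$ on it. Orient it by a fair coin if it has two orientations, and add it to the seed. Then the following hold.*

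1. *The initial seed has density (4) with $U=\emptyset$. Given a seed, the next branch has density $W/Q(U,p)$, with respect to Lebesgue measure on its new values $y$ and, for a set, on $t$.*
2. *Given a seed, the weights not inside $U$ have their original law conditioned on the existence of an extension.*
3. *Given a seed, the weights inside $U$ but outside $H$ are independent of each other and of those in part 2. Each is exponential, conditioned to exceed the value of $p_u+p_v$ at the time the pair entered $U$.*

*Proof.* Fix any $(U,p)$ that has an extension. Each operation is an LP. At its optimum, take Lagrange multipliers $\mu_e\ge0$ for the inequalities on edges outside $M$. They satisfy $\mu(\delta(v))=\mu(\delta(v'))$ for $vv'\in M$, except that a root's partner has an excess of one. In the set case, $\mu(\delta(S))=1$.

Start at the root or at $S$, and alternate between edges of $M$ and edges with positive multiplier. Continue until the walk reaches $U$ or an earlier vertex. Returning to a vertex of odd index would give an even cycle whose alternating weight is zero, which has probability zero. So the walk is a tight branch.

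Conversely, a tight branch certifies optimality. Improving the objective by $\varepsilon$ would lower every $y_{v_{2i-1}}$ and raise every $y_{v_{2i}}$ by at least $\varepsilon$, violating the last edge. The branch expresses the optimum as an affine form in its edge weights, with all coefficients nonzero. Its edge set is therefore almost surely unique.

It follows that a specified branch occurs with values $p'$ exactly when three conditions hold:

- its edges have weights $p'_u+p'_v$;
- the other new pairs in $U'$ have at least these weights;
- $(U',p')$ has an extension.

These conditions concern disjoint sets of edges. The exponential density at $s>0$ is $1/n$ times the probability of exceeding $s$. This gives (4), multiplied by the Jacobian of the map from dual values to branch weights.

The Jacobian is $2$ if the target is on the branch or in $S$, and is $1$ otherwise. In each case it equals the number of orientations, so the coin cancels it. The same argument applies to the core, where every odd cycle has Jacobian $2$ and two orientations. Parts 2 and 3 follow by induction from the three conditions. $\square$

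Every extension of a seed gives an optimal dual $y$ of (1). At least half of $U$ is positive, because $U$ is covered by disjoint cycles and matching edges on which $y_u+y_v>0$.

Call an extension *tame* if its full vector $y$ satisfies (2) and $\sum_v(p_v-y_v)\le n$. Let $Q^\exists$ be the probability that a tame extension exists. Let $Q^\forall$ be the probability that extensions exist and all are tame. Substituting these in (4) defines $W^\exists$ and $W^\forall$. Likewise, $\Pr^\exists$ and $\Pr^\forall$ denote probability intersected with the corresponding event for the new seed.

The *mass* of a family of configurations is the sum and integral of its weights. For any $(U,p)$ and root $a\notin U$, the proof of Lemma 5 gives

$$Q^\forall(U,p)\ \le\ \text{the }W^\exists\text{-mass of all branches from }a\ \le\ Q^\exists(U,p). \tag{5}$$

### 4.2 Making vertices positive

To *lift* a vertex of $U'\setminus U$ is to replace $y_v$ by $-y_v/\Lambda$ if it is negative, and to leave it alone otherwise.

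**Lemma 6.** *There is $\rho\ge1/\mathrm{polylog}$ such that lifting a set $T$ of negative vertices multiplies $W^\exists$-mass by at least $\rho^{|T|}$. Hence, with $\kappa=1+1/\rho$, any family has at most $\kappa^b$ times the mass of its image under lifting $b$ specified vertices.*

*Proof.* Lifting preserves (2) and the indicator in (4). Condition on the weights of edges that avoid $T$ and are not inside $U'$. If a tame extension is still possible, fix one that depends only on these weights. It remains an extension after lifting provided the edges from $T$ to $V\setminus U'$ satisfy their new inequalities.

Multiply the probability of this event by the exponential factors in (4) for pairs meeting $T$. The product is at least

$$\exp\Big(-\frac{|T|}n\sum_v(1+p'_v)_+\Big)\ge e^{-|T|(C_0\log\log n+2)}.$$

Before lifting, the corresponding product was at most one. The change of variables contributes $\Lambda^{-|T|}$. For the last assertion, sum over the possible sets of negative vertices among the $b$. $\square$

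### 4.3 Estimates for one branch

Given a seed, let $\beta$ be the conditional probability that some optimal dual violates (2). By Lemma 1, $\mathbb E\beta=O(n^{-5})$.

**Lemma 7.** *There is a polylog $\lambda\ge\log^2n$ such that the following hold, conditionally on any seed, for either operation.*

- **(a)** $\Pr^\exists[\ell>m]\le\exp\big(-m(|U|+m)/(\lambda n)\big)$ *for $m\ge2$.*
- **(b)** $\Pr^\forall[\ell=m]\le\lambda(|U|+2m)/n$ *if $|U|+2m\le n/2$.*
- **(c)** *Let $T,T'\subseteq U$, with $T'$ nonempty and positive, and let $q$ be the probability that the target lies in $T'$. Then*
$$\Pr{}^\exists[\text{target}\in T]\le\lambda q\,|T|/|T'|,\qquad \Pr{}^\exists[|U'|\le k]\le\lambda q\,k/|T'|.$$
- **(d)** *Suppose $|U|\le n/2$ and we grow from a set $S$ with $b$ positive vertices. If $s|S|+\sum_v(p_v-y_v)\le n$, then $\Pr[t>s]\le\beta+e^{-sb/\lambda}$.*
- **(e)** *Except with $\Pr^\exists$-probability $n^{-\omega(1)}$, every stretch of $\lambda$ consecutive new vertices contains a positive edge of the branch. The same holds, unconditionally, along the initial cycles.*

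*Proof.* A *prefix* is a branch without its last edge. Let $A_m^\exists$ and $A_m^\forall$ be the masses of prefixes of length $m$, divided by $Q(U,p)$. Adding an edge between vertices already present multiplies the weight by at most $1/n$, with equality if both are positive.

(a) A branch longer than $m$ consists of a prefix, an edge to a new root, and a branch from that root. There are at most $n$ roots, so (5) gives $\Pr^\exists[\ell>m]\le A_m^\exists$.

We can instead end the prefix at a positive vertex of $U$, or at one of $v_2,\dots,v_{2m-2}$, after at most two lifts. Therefore

$$\Pr{}^\exists[\ell=m]\ge h_m\Pr{}^\exists[\ell>m],\qquad h_m=\frac{|U|/2+m-1}{\kappa^2n}.$$

Thus $\Pr^\exists[\ell>m]\le\prod_{i\le m}(1+h_i)^{-1}$, which gives (a).

(b) We have $\Pr^\forall[\ell=m]\le A_m^\forall(|U|+2m)/n$. To bound $A_m^\forall$, apply the first inequality in (5) to each prefix and each of the at least $n/2$ remaining roots. Lift $v_{2m}$ and the root, and join them.

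The result is a branch unless its target is an odd-indexed vertex $v_{2i-1}$ of the prefix. In that case, redirect the last edge to $v_{2i}$, lifting both ends of the new edge. On vertex sequences this map is at most two-to-one. All branches together have probability one, so $A_m^\forall/2\le2\kappa^4$.

(c) Put $A=\sum_mA_m^\exists$. The two probabilities are at most $A|T|/n$ and $Ak/n$. Lifting the last vertex of a prefix shows that $q\ge A|T'|/(\kappa n)$.

(d) Let $g(s)=\Pr[t>s]$. Take any branch from a root for $(U,p+s\mathbf 1_S)$, lift the root, and join it to a positive vertex of $S$. This gives a branch from $S$ with $t=s$. By (5),

$$-g'(s)\ge\frac b{2\kappa}\,\frac{Q^\forall(U,p+s\mathbf 1_S)}{Q(U,p)}\ge\frac b{2\kappa}\,(g(s)-\beta).$$

Integrating proves (d).

(e) Consider a stretch of $2m$ vertices with a specified first vertex. If it has no positive edge, its signs alternate in one of two patterns. For either pattern, lifting the different subsets of its $m$ negative vertices gives disjoint events. Its $\Pr^\exists$-probability is thus at most $2(1+\rho)^{-m}$. Take $m=\lceil\rho^{-1}\log^2n\rceil$ and sum over the first vertex. $\square$

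## 5 Proof of Theorem 2

Expose the core. If vertex $1$ is outside it, grow a branch from the root $1$. In this section $U$ denotes the resulting vertex set. The whole configuration has density (4), with the empty set as the previous seed, and it has exactly $|U|$ edges. Given $U$ and $y$, all admissible configurations are therefore equally likely, also under $\Pr^\exists$.

Let $\mathcal R$ be the event that the branch exists and has a positive edge other than its last. On $\mathcal R$, delete the last edge and all positive edges of the configuration. What remains is the initial piece of the branch, its final piece, and some number $K$ of other directed paths, called *segments*.

A segment starts and ends at positive vertices, and its signs alternate. Hence **every segment has an odd number of vertices**. Let $J$ be the number of segments in the core.

**Lemma 8.** *Condition on $\mathcal R$, $U$, $y$, the pieces and the target. There are absolute constants $c,C_1>0$ such that, for $K\ge2$,*

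$$\Pr[J=0]\ge\frac c{\sqrt K},\qquad \Pr[J\le K/2]\ge c,\qquad \Pr[J\le m]\le C_1\sqrt{\frac{m+1}K}.$$

*For each fixed $s>0$, we also have $\mathbb E\,s^r=O(K^{(s-1)/2})$.*

*Proof.* Any two positive vertices may be joined. A configuration is therefore specified by ordering $K-j$ segments between the initial and final pieces, and arranging the other $j$ into cycles. Since segments are odd, each cycle must contain an odd number of them, and $j$ must be even. There are $K!\,a_j$ such arrangements, where

$$a_j=[\xi^j]\Big(\frac{1+\xi}{1-\xi}\Big)^{1/2}=2^{-j}\binom j{j/2}=\Theta\big((j+1)^{-1/2}\big).$$

Two restrictions remain. First, a one-vertex segment cannot form a cycle by itself. The arrangements with no one-segment cycle at all are counted by $e^{-\xi}((1+\xi)/(1-\xi))^{1/2}$. Their proportion tends to $1/e$, and it is positive for $j=0$ and every even $j\ge6$.

Second, a target on the branch must have even index. This is unaffected by the arrangement if the target lies in the initial or final piece. Otherwise the parity of its index alternates with the position of its segment. So at least a third of the orders are valid when $K-j\ge2$.

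Thus there are at most $K!\,a_j$ configurations with $J=j$. There are $\Omega(K!\,a_j)$ for $j=0$ and for even $j$ with $6\le j\le K-2$. The total is $\Theta(K!\sqrt K)$, which gives the three inequalities.

Weighting each cycle by $s$ replaces the exponent $\frac12$ by $\frac s2$. Evaluating at $\xi=1-1/K$ bounds the sum of the coefficients up to degree $K$ by $O(K^{s/2})$. $\square$

**Upper bound on $|U|$.** By Lemma 7(e), on $\mathcal R$ we have $K+2\ge|U|/\lambda$, outside an event of $\Pr^\exists$-probability $n^{-\omega(1)}$. By Lemmas 8 and 7(a),

$$\Pr{}^\exists[\mathcal R,\ K\ge\lambda\sqrt n]\le c^{-1}\Pr{}^\exists[2\ell\ge\lambda\sqrt n/2]=n^{-\omega(1)}.$$

Configurations outside $\mathcal R$ can be mapped into $\mathcal R$ without changing $U$. If the branch exists, lift $v_1$ and $v_2$.

If instead $1$ is in the core, let $u$ precede it on its cycle, and let $a$ be the least vertex on the other cycles. Such a vertex exists because $r$ is even. Lift $u$ and $a$, and replace the arc $u\to1$ by $u\to a$. This injectively turns the two cycles into a branch from $1$ with target $a$. Now lift $v_1$ and $v_2$.

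These maps lose a factor of at most $\kappa^4$. Together with Lemma 1, they give

$$\Pr[|U|>2\lambda^2\sqrt n]=O(n^{-5}). \tag{6}$$

By symmetry, $\Pr[1\in\text{core}]=\mathbb EN/n=o(1)$.

**Lower bound on $|U|$.** Summing Lemma 7(b) over $m$ gives, for $k\le n/2$,

$$\Pr[1\notin\text{core},\ |U|\le k]\le\lambda k^2/n+O(n^{-5}). \tag{7}$$

Lemma 7(b) and (6) also show that the branch whp has more than $\lambda$ vertices. Hence whp $\mathcal R$ holds and $K$ is within a polylog factor of $\sqrt n$.

**The probability of tightness.** On $\mathcal R$, tightness means $J=0$. The lower bound now follows from Lemma 8.

For the upper bound, discard the exceptional events of Lemmas 1 and 7(e). A tight configuration outside $\mathcal R$ then has $|U|\le\lambda$, and by (7) this has probability $O(\lambda^3/n)$. By Lemma 8, the contribution of $\mathcal R$ is at most a constant times

$$\mathbb E\big[(K+2)^{-1/2};\mathcal R\big]\le\sqrt\lambda\;\mathbb E\big[|U|^{-1/2};1\notin\text{core}\big]+O(n^{-5}).$$

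Summing (7) over dyadic $k\le\sqrt n$ bounds this by $O(\lambda^{3/2}n^{-1/4})$.

**The core.** Lemma 8 gives $N\ge J\ge K/\log n$ whp, and (6) bounds $N$ from above. Finally, apply Markov's inequality to $s^r$, with $s$ close to $1$ on either side. This gives $r=(\frac12+o(1))\log K=(\frac14+o(1))\log n$ whp. $\square$

## 6 Proof of Theorem 3

We first show that the initial cycles account for all but $\mathrm{polylog}/\sqrt n$ of the integrality gap. This confines the algorithm to nearly optimal solutions. We then show that the solutions it visits span a space of polylog dimension.

### 6.1 A nearly optimal dual

**Lemma 9.** *There is $D=\mathrm{polylog}/\sqrt n$ such that whp the following holds. Some optimal dual $y$ and numbers $0\le z_i\le\mathrm{polylog}$ satisfy*

$$w_{uv}\ge y_u+y_v+\sum_{i:\,uv\in\delta(C_i)}z_i\quad\text{for all }uv, \tag{8}$$

$$\mathrm{OPT}\le\mathrm{LP}+\sum_iz_i+D. \tag{9}$$

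*Proof.* Start again from the initial seed. By Theorem 2, after enlarging $\lambda$ we may assume that $r\le\log n$ and $\sqrt n/\lambda\le N\le\lambda\sqrt n$.

We will grow polylog many branches, each from a set $S$ that is at least half positive. By Markov's inequality and Lemma 7(a,d), whp at every step $j$ we have

$$\beta\le1/n,\qquad t\le2\lambda^2/|S|,\qquad |U'|\le5\lambda\sqrt{jn}, \tag{10}$$

and all extensions are tame. For the last bound in (10), apply (a) with the least $m$ such that $m(|U|+m)\ge\lambda^2n$. This shows that a step increases $|U|^2$ by at most $16\lambda^2n$.

*First stage.* Call $C_i$ *short* if $|C_i|\le\sqrt n/\lambda^5$. Grow one branch from each short cycle, in order of their least vertices, and let $z_i$ be the resulting value of $t$. For the other cycles put $z_i=0$.

By Lemma 7(b), a given branch has length below $\sqrt n/\lambda^5$ with probability $O(\lambda^{-2})$. By Lemma 7(c), with $T'$ the positive core vertices, its target lies on a short cycle with probability $O(\lambda^{-2})$. Whp neither event ever occurs.

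Take $y$ from any extension of the resulting seed. Inequality (8) holds for pairs not inside $U$ and for pairs within one cycle. It holds on $H$ because no target lies on a short cycle. By Lemma 5(3) and (10), the conditional probability that it fails on another pair is at most $\sum_iz_i|C_i||U|/n=o(1)$.

For a short cycle, let $S_i$ consist of the positive vertices among $v_2,v_4,\dots,v_{2\ell}$ on its branch. For any other cycle, let $S_i$ consist of its own positive vertices. By Lemma 7(e), whp $|S_i|\ge\sqrt n/\lambda^7$ for all $i$.

*Second stage.* For each odd $i$, grow $m=\lceil\lambda^{22}\rceil$ successive branches from $S_i$. While (10) holds, Lemma 7(c) shows that each has its target in $S_{i+1}$ with conditional probability at least

$$\frac{|S_{i+1}|}{2\lambda\cdot5\lambda\sqrt{\lambda mn}}\ge\frac1{\lambda^{10}\sqrt m}.$$

So whp every odd $i$ has such a branch, and we choose one.

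The chosen branch, prolonged along the first-stage branches where necessary, is an alternating path from $C_i$ to $C_{i+1}$. These paths are disjoint. Switch along each of them, and match the remaining vertices of each cycle along the cycle. The result is a perfect matching with exactly one edge leaving each $C_i$.

Evaluate its weight using an extension of the final seed, for which again $\sum_vy_v=\mathrm{LP}$. Every matching edge has equality in (8), except the first edge of each chosen second-stage branch. The excess on that edge is at most the total raise of $S_i$, which is at most $2m\lambda^9/\sqrt n$ by (10). This proves (9). $\square$

From now on $U$, $H$ and $z$ refer to the seed at the end of the first stage. For $x$ feasible in (1), define

$$R(x)=w\cdot x-\mathrm{LP}-\sum_iz_i\,x(\delta(C_i)).$$

This is the $x$-weighted sum of the slacks in (8). Thus $R(x^0)=0$, and $R\ge0$ whenever (8) holds.

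### 6.2 The solutions visited by the algorithm

Suppose a solution of (3) consists of disjoint matching edges and odd cycles. We *unfold* it one blossom at a time. If the blossom is entered at a single child, match the other children along its cycle. If two half-edges enter different children, route the odd cycle along the even arc between them and match the rest. The outcome is half-integral, feasible for (1), and has $x(\delta(B))=1$ for all $B\in\mathcal L$.

Let $x^1,x^2,\dots$ be the unfolded solutions at the successive executions of B(b). Let $d$ be the dimension of the span of the vectors $x^j-x^0$.

**Lemma 10.** *Almost surely the algorithm is correct, its final blossoms make (1) tight, $|\mathcal L|\le r+d+1$ throughout, and it makes $O((r+1)(r+d+1))$ runs. If (8) and (9) hold, then $R(x^j)\le(r+1)D$ for all $j$.*

*Proof.* As in [1], we follow the algorithm with a primal–dual search. The search maintains node values $\pi$, nonnegative on blossoms, with $\pi_u+\pi_v\le w^\dagger_{uv}$. Each node has one of four roles:

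- matched;
- on an odd cycle of value $\frac12$;
- *pendant*, that is, joined by an edge of value one to a blossom node with $\pi=0$;
- exposed.

All edges used are tight. If no node is exposed, complementary slackness shows that we have the unique solution of (3). The additional bounds $x\le1$ in [1] are then redundant, since $w^\dagger\ge0$ between blossom nodes.

Start from any optimal dual $y$ and $z\ge0$ satisfying (8), such as $z=0$. Use the matching edges of $x^0$, and leave the $r$ blossom nodes exposed. From an exposed node, grow an alternating tree, raising $\pi$ on its even nodes and lowering it on its odd nodes. Stop at the first of these events.

1. An even node has a tight edge to a node outside the tree that is not matched. Augment, and drop that node's pendant edge or match the rest of its cycle, as appropriate.
2. A tight edge joins two even nodes. Switch along the path to the resulting odd cycle, and give the cycle value $\frac12$.
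3. An odd blossom node has $\pi=0$. Switch along the path to its parent, and make the parent pendant on it.

A node that supports a pendant triggers event 1 or 3 upon entering the tree, so its value stays zero. No event increases the total number of exposed nodes, pendants and cycles.

*Before the first B(b).* We search until no node is exposed, thereby solving the current LP. When the algorithm expands a blossom, we expose its pendants and unfold its own role. This does not increase the total either. After at most $r$ expansions, we reach a solution with no pendants and at most $r$ cycles.

*Subsequent stages.* Contracting a cycle creates one exposed node. Run Edmonds' search from it. That is, keep the tree, contract at event 2, expand at event 3, and finish at event 1.

At each event, the switch described above would solve the current LP. By uniqueness it gives the algorithm's solution. The preference rule in B(b) therefore makes the algorithm perform the same contraction or expansion as the search.

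Each such stage removes two cycles, so there are at most $r/2$ stages. A blossom contracted during a stage stays inside an even node, and so is not expanded in that stage.

Together with the frozen values, $\pi$ is always dual feasible for (1) with the blossom inequalities of $\mathcal L$. At termination it certifies a perfect matching. This proves correctness and tightness.

*Counting blossoms.* Suppose that $B_1,\dots,B_m$ are simultaneously in $\mathcal L$ and were created by B(b) at the solutions $x^{j_1},\dots,x^{j_m}$, in this order. Then

$$x^{j_a}(\delta(B_a))=0,\qquad x^{j_b}(\delta(B_a))=1\quad(b>a).$$

These solutions are affinely independent, so $m\le d+1$. Each stage thus has at most $d+1$ contractions and $r+d+1$ expansions.

*Near-optimality.* Start the search from the dual of Lemma 9. Its objective increases at rate one and never exceeds $\mathrm{OPT}$, while each value changes at rate at most one. By (9), an initial blossom $C_i$ can be expanded only if $z_i\le D$. Every other $C_i$ has $x^j(\delta(C_i))=1$. Also $w\cdot x^j$ equals the current dual objective, so it is at most $\mathrm{OPT}$. Hence $R(x^j)\le D+rD$. $\square$

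### 6.3 Bounding the dimension

Put $D'=(1+\log n)D$, and let $\mathcal X$ be the set of half-integral solutions of (1) with $R(x)\le D'$. Whp it contains every $x^j$. Call $v$ *special* in any of these cases:

1. $v$ has degree at least three in $H$;
2. $v\in U$, and some $x\in\mathcal X$ uses an edge at $v$ outside $H$;
3. $v\notin U$, and the restrictions to $\delta(v)$ of the vectors $x-x^0$, for $x\in\mathcal X$, span dimension at least two.

At every other vertex these restrictions span dimension at most one.

**Lemma 11.** *Whp only polylog many edges at special vertices are used by members of $\mathcal X$.*

*Proof.* We work on the whp event that (8) holds, $|U|\le k$, and every edge used in $\mathcal X$ has weight at most $\theta$. Here $k=\sqrt n\cdot\mathrm{polylog}$ and $\theta$ is polylog. The last condition follows because such an edge has slack at most $2D'$ in (8). Whp every vertex has only polylog many edges of weight at most $\theta$, so it suffices to count special vertices. There are at most $2r$ of the first kind.

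Call an edge *idle* if it lies neither in $H$ nor in the support of $x^0$. Increasing the weights of idle edges preserves every extension and tight branch used in the first stage. So, outside a null set, it leaves $x^0$, $\mathrm{LP}$, $U$, $H$ and $z$ unchanged.

Fix two edges $e,f$ at a vertex, and fix all other weights. These objects are then the same for all $(w_e,w_f)$ that make both edges idle, since any two such points have a common upper bound. On this region, for each feasible pattern $\alpha\in\{0,\frac12,1\}^2$,

$$\min\{R(x):x\text{ half-integral and feasible},\ (x_e,x_f)=\alpha\}=c_\alpha+\alpha\cdot(w_e,w_f),$$

where $c_\alpha$ is constant.

A vertex of the third kind has two idle edges $e,f$ and two linearly independent patterns for which this minimum lies in $[0,D']$. This confines $(w_e,w_f)$ to a set of area $O(D'^2)$. Their joint density is at most $n^{-2}$, and there are fewer than $n^3$ choices of $e,f$. The expected number of such vertices is therefore $O(nD'^2)$.

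For the second kind, fix $v$, an edge $e$ at $v$, and all other weights. The same argument confines $w_e$ to a set of length $O(D')$. If this set is nonempty, then $v\in U$ and $|U|\le k$ for almost all $w_e>\theta$, which has probability at least $\frac12$. So $e$ makes $v$ special with probability at most

$$O(D'/n)\,\Pr[v\in U,\ |U|\le k].$$

Summing over $v$ and $e$ gives $O(D'k)$.

Both expectations are at most polylog, and Markov's inequality finishes the proof. $\square$

Let $Z_j$ be the support of $x^j-x^0$, and let $Z=\bigcup_jZ_j$.

**Claim 12.** *If every $x^j$ lies in $\mathcal X$, then every component of $Z$ contains a special vertex.*

*Proof.* Suppose that a component of $Z_j$ avoids the core and all current blossoms. Interchanging $x^0$ and $x^j$ on it gives new feasible solutions of (1) and (3), with the same total cost. This contradicts uniqueness.

A non-core vertex in a current blossom had two half-edges when it was first contracted, so it is incident to an earlier $Z_i$. By induction, every component of $Z$ meets the core.

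At a non-special core vertex incident to $Z$, the edges of $Z$ are exactly its two cycle edges. Each $x^j-x^0$ takes opposite values on them. Nonzero values cannot alternate around an odd cycle, so the component reaches a special vertex. $\square$

Now take a vector in the span of the $x^j-x^0$ that vanishes on all edges at special vertices. At a non-special vertex, vanishing on one edge of $Z$ forces it to vanish on all of them, since the restrictions there span at most a line. By Claim 12 the vector is zero.

Lemma 11 therefore gives $d\le\mathrm{polylog}$ whp. Since $r\le\log n$ whp, Lemma 10 proves Theorem 3. $\square$

## 7 Conclusion

On the random complete graph, the hypothesis under which one BP run is guaranteed to succeed holds with probability $n^{-1/4+o(1)}$, while polylogarithmically many runs succeed with high probability. We have not optimized the logarithmic exponents. We conjecture that the probability of tightness is asymptotic to a constant times $n^{-1/4}$, and that $O(\log n)$ blossom inequalities suffice. Bounding the number of message updates within each run remains open.

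## A Proof of Lemma 1

The support of $x^0$ gives a permutation $\sigma$ with $y_v+y_{\sigma(v)}\ge0$ for all $v$. Writing $V_t=\{v:y_v\ge t\}$, we obtain

$$|V_0|\ge n/2,\qquad |\{v:y_v\le-t\}|\le|V_t|.$$

Consider the graph of edges with weight at most $b=C_2\log n$, for a large constant $C_2$. The probability that some set of size $s\le0.3n$ has fewer than $2s$ neighbors is at most

$$\sum_s n^{3s}e^{-bs(n-3s)/n}=O(n^{-5}).$$

Assume that no such set exists. Neighbors of $V_t$ have dual value at most $b-t$, so $|V_{t-b}|$ is at least the number of these neighbors. If $V_\Lambda$ were nonempty, $O(\log n)$ doublings would produce more than $n/2$ negative vertices, a contradiction. Hence $|y_v|\le\Lambda$ for all $v$.

For an integer $1\le t\le\Lambda$, no edge of weight below $t$ joins $V_t$ to $V_0$. If $|V_t|\ge100n/t$, there are at least $20n^2/t$ such pairs. The probability that any two sets have this property is at most $4^ne^{-20n}$. Outside these events,

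$$\sum_v\max(y_v,1)\le n+\sum_{t=1}^{\lfloor\Lambda\rfloor}|V_t|=O(n\log\Lambda).\qquad\square$$

## B Proof of Corollary 4

Rescale the weights so that their density at zero is $1/n$. In the exponential model, choose a polylog $\theta$ exceeding the total dual value on every edge in all the certificates used above. For (1), this is possible with probability $1-O(n^{-5})$ by Lemma 1. For the run of the algorithm, it is possible whp, because the search of Lemma 10 increases these totals by at most $2D$ from their values in (8).

A certificate whose edge totals are below $\theta$ depends only on the truncated weights $\min(w_e,\theta)$. The laws of one truncated weight in the two models have squared Hellinger distance $O(\theta^3/n^3)$. The joint laws therefore have total variation distance $O(\theta^{3/2}n^{-1/2})$. This is negligible in both theorems. $\square$
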